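# A counting proof of the hardness of overlapping correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Overlapping correlation clustering assigns to each object a non-empty set of at most $p$ out of $k$ labels, so that the similarities of the label sets approximate given similarities of the objects. Bonchi, Gionis and Ukkonen stated that the problem is **NP**-hard for $p>1$ when label sets are compared by testing whether they intersect and $k$ is part of the input. We prove this theorem with one chain of three elementary inequalities. The same argument covers every fixed $p$, an input value of $p$, and the absence of a local bound. The instance is a disjoint union of cliques obtained from bin packing, already known from non-overlapping clustering. We show that overlaps can be handled on it without gadgets, exchange arguments or case analysis. Two short supplements treat the Jaccard coefficient.

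**Keywords** Overlapping clustering · Correlation clustering · NP-hardness · Bin packing

## 1 Introduction

A document may discuss several subjects, and a protein may serve several functions. To cluster such data from pairwise similarities alone, Bonchi et al. [4] extended *correlation clustering* [2] by letting each object hold up to $p$ labels. Their main hardness theorem [4, Theorem 1] says that the set-intersection variant is **NP**-hard for $p>1$.

Their proof identifies zero-cost solutions with coverings of a graph by cliques, and cites the hardness of finding such coverings. The cited result is thus the zero-cost case of the theorem itself. The proof also sets $p=k$, so it does not establish hardness for any fixed $p$.

In this paper we argue by counting. If every object holds one of $k$ labels, many pairs of objects must share a label, and further labels can only add to these pairs. This gives a lower bound on the cost that does not depend on $p$. On a disjoint union of cliques, the bound is attained exactly when the cliques can be packed into $k$ bins of equal load.

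Our contributions are the following, with $k$ always part of the input and label sets non-empty, as in [4].

- We prove the theorem for all $p$ at once, for binary and fractional similarities (Sect. 3.1). The instance is the one used for $p=1$ by Derakhshan et al. [7]. The contribution is its analysis, which allows overlaps and also removes the lemma on unsplit cliques used there.
- The only outside fact in this proof is the textbook hardness of unary bin packing. To show that it conceals nothing substantial, we recall a short derivation from three-dimensional matching (Sect. 3.2).
- We show that, for binary similarities, overlaps never lower the optimal Jaccard cost. The Jaccard variant is therefore also hard for every $p$ (Sect. 3.3).
- We give a direct proof of the other theorem of [4], the hardness of JACCARD-TRIANGULATION (Sect. 4).

Earlier proofs are compared with ours in Sect. 5, and Sect. 6 states the limits of the argument.

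## 2 Problem definition

The input consists of a set $V$ of objects, a symmetric similarity $s:V\times V\to[0,1]$ with $s(v,v)=1$, and a number $k$ of labels. We write $L=\{1,\dots,k\}$.

### 2.1 Allowing overlaps

A *labeling* $\ell$ gives each object $v$ a non-empty set $\ell(v)\subseteq L$. Two label sets $E,F$ are compared by a function $H$. This is either the *set-intersection indicator* $I(E,F)$, equal to 1 if $E\cap F\ne\emptyset$ and to 0 otherwise, or the *Jaccard coefficient* $J(E,F)=|E\cap F|/|E\cup F|$.

**Problem 1 (OVERLAPPING-CORRELATION-CLUSTERING [4])** Find a labeling that minimizes

$$C(\ell)=\sum_{(u,v)\in V\times V}\bigl|H(\ell(u),\ell(v))-s(u,v)\bigr|. \tag{1}$$

The diagonal terms vanish, so summing over unordered pairs would simply halve the cost.

### 2.2 Constraints

The *local constraint* requires $|\ell(v)|\le p$ for all $v$. It forbids overlaps when $p=1$ and is vacuous when $p=k$. Following [4], we denote the resulting problem by $(r,H,p)$, where $r=\mathtt b$ if $s$ takes values in $\{0,1\}$ and $r=\mathtt f$ if it may take values in $[0,1]$.

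## 3 Problem characterization

We start from the following form of bin packing.

**Problem 2 (PERFECT-PACKING)** Given positive integers $a_1,\dots,a_m,B,k$ in unary, with $\sum_i a_i=kB$, decide whether the items $1,\dots,m$ can be split into $k$ groups, each of total size $B$.

This problem is **NP**-complete, since it includes the strongly **NP**-complete problem 3-PARTITION [9, SP15]. A proof is recalled in Sect. 3.2.

### 3.1 Hardness results

Theorem 1 of [4] is the case $p>1$ of the next statement.

**Theorem 1** *Let $r\in\{\mathtt b,\mathtt f\}$, and let $p\ge1$ be any constant, or part of the input, or equal to $k$. With $k$ part of the input, the problem $(r,I,p)$ is **NP**-hard.*

*Proof* Given an instance of PERFECT-PACKING, let $V$ be a disjoint union of blocks of sizes $a_1,\dots,a_m$, and allow $k$ labels. Let $S\subseteq V\times V$ be the set of pairs lying in a common block, and let $s$ be its indicator. This instance has polynomial size and is valid for both values of $r$. We claim that a labeling of cost at most $kB^2-|S|$ exists if and only if a perfect packing exists.

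Take any labeling $\ell$. Let $M\subseteq V\times V$ be the set of pairs whose label sets intersect, and let $n_j$ be the number of objects whose *smallest* label is $j$. Then

$$C(\ell)=|M\,\triangle\, S|\;\ge\;|M|-|S|\;\ge\;\sum_{j=1}^k n_j^2-|S|\;\ge\;kB^2-|S|. \tag{2}$$

The second inequality holds because objects with the same smallest label form a pair in $M$. The third holds because $\sum_j n_j=kB$, and so $\sum_j n_j^2-kB^2=\sum_j(n_j-B)^2$.

If $C(\ell)\le kB^2-|S|$, all three inequalities are tight. By the first, $S\subseteq M$. By the second, every pair in $M$ has the same smallest label, so the smallest label is constant on each block. By the third, every $n_j$ equals $B$. Grouping the blocks by smallest label therefore gives a perfect packing.

Conversely, given a perfect packing, assign the set $\{j\}$ to every object whose block is in group $j$. This labeling is feasible for every $p\ge1$. It has $S\subseteq M$ and $|M|=kB^2$, so its cost is $kB^2-|S|$. □

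If one insists on $p\le k$ for a constant $p$, first add $p$ items of size $B$ and increase $k$ by $p$. Each new item must fill a group by itself, so the answer does not change.

### 3.2 Connection with bin packing

This subsection can be skipped by a reader who accepts the hardness of 3-PARTITION. It is a version, in vector notation, of the reduction to 4-PARTITION by Garey and Johnson [9, Sect. 4.2].

In 3-DIMENSIONAL-MATCHING we have three disjoint copies $W_1,W_2,W_3$ of $\{1,\dots,q\}$ and a set $U\subseteq W_1\times W_2\times W_3$ of triples. We ask for a *matching*, that is, a subset of $U$ covering every element exactly once. This problem is **NP**-complete [12]. We may assume that every element occurs in some triple.

**Proposition 1 ([9])** PERFECT-PACKING *is **NP**-hard.*

*Proof* Put $k=|U|$. We first use vectors as sizes, with unit vectors $e_0,\dots,e_4$ and capacity $\beta=(1,2q,2q,2q,2)$. There are two kinds of items.

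- Each triple $t=(t_1,t_2,t_3)$ gives an item of size $e_0+\sum_{d=1}^3(q-t_d)e_d$.
- Each element $x\in W_d$ gives one copy for every triple containing it, and exactly one of these copies is *marked*. A copy has size $(q+x)e_d+fe_4$. For $d=1$, set $f=2$ if the copy is marked and $f=0$ otherwise. For $d=2,3$, set $f=0$ if it is marked and $f=1$ otherwise.

The sizes sum to $k\beta$. A group of total size $\beta$ contains exactly one triple $t$, by coordinate 0. In coordinate $d\in\{1,2,3\}$ it then lacks $q+t_d\le2q$. Every copy from $W_d$ contributes more than $q$ there, so the group contains exactly one such copy, a copy of $t_d$. By coordinate 4, its three copies are all marked or all unmarked. Conversely, every group of this form has size $\beta$.

In a perfect packing, the triples grouped with marked copies thus form a matching. Given a matching, we obtain a perfect packing by giving the marked copies to its triples and the unmarked copies to the other triples.

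Finally, read each vector as a five-digit integer in base $2qk+1$. No coordinate totals more than $2qk$ over all items, so no carries occur. The integers are polynomially bounded and can be written in unary. □

### 3.3 Connection with min-wise hashing

The proof of Theorem 1 looks at the smallest label of each object. Ordering the labels at random turns this into the min-wise hash of Broder et al. [5], which handles the Jaccard coefficient.

**Proposition 2** *For binary $s$, every $k$ and every $p\ge1$, the problems $(\mathtt b,J,p)$ and $(\mathtt b,I,1)$ have the same optimal cost.*

*Proof* Since $I$ and $J$ agree on singletons, the first optimum is at most the second.

Now take any labeling $\ell$, order $L$ uniformly at random, and let $c(v)$ be the first label of $\ell(v)$. We have $c(u)=c(v)$ exactly when the first label of $\ell(u)\cup\ell(v)$ lies in $\ell(u)\cap\ell(v)$. This has probability $J(\ell(u),\ell(v))$. For binary $s$, each term of Eq. (1) is affine in $H\in[0,1]$. Hence the expected cost of the labeling $v\mapsto\{c(v)\}$ equals the Jaccard cost of $\ell$, and some outcome costs no more. □

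Together with Theorem 1 for $r=\mathtt b$ and $p=1$, this gives the following.

**Corollary 1** *Theorem 1 also holds with $J$ in place of $I$.*

## 4 Local step for the Jaccard coefficient

The local search of [4] relabels one object at a time, which leads to the following problem.

**Problem 3 (JACCARD-TRIANGULATION [4])** Given subsets $S_j$ of a ground set $U$ and rational targets $z_j\in[0,1]$, find $X\subseteq U$ minimizing $\sum_j|J(X,S_j)-z_j|$.

Its hardness [4, Theorem 2] was deduced from that of a special case, the Jaccard median [6]. General targets allow a direct argument, although one that says nothing about the median.

**Theorem 2** *Deciding whether an instance of* JACCARD-TRIANGULATION *has optimum zero is **NP**-hard. Hence the problem is **NP**-hard, and it has no polynomial-time approximation with a multiplicative guarantee unless **P** = **NP**.*

*Proof* Take an instance of 3-DIMENSIONAL-MATCHING as in Sect. 3.2, and use its set $U$ of triples as the ground set. Give the set $U$ itself the target $q/|U|$. This target is met exactly when $|X|=q$.

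For each element $x$, give the set $S_x$ of triples containing $x$ the target $1/(q+|S_x|-1)$. If $|X|=q$ and $h=|X\cap S_x|$, then $J(X,S_x)=h/(q+|S_x|-h)$. This increases strictly with $h$, so the target is met exactly when $h=1$.

Every matching has $q$ triples, so the sets of cost zero are precisely the matchings. An algorithm with a multiplicative guarantee would have to find such a set whenever one exists. □

## 5 Related work

We group earlier hardness proofs by whether they allow overlaps.

### 5.1 Correlation clustering

The non-overlapping problem is **NP**-hard [2], even for each fixed $k\ge2$ [18]. Giotis and Guruswami [10] gave a simpler proof for fixed $k$, starting from minimum bisection.

The work closest to ours is that of Derakhshan et al. [7, Appendix A]. They reduce 3-PARTITION to non-overlapping clustering of disjoint cliques into at most $k$ clusters, and they regard this hardness as implicit in the scheduling work of Alon et al. [1]. Lafond et al. [14] had earlier combined unary perfect bin packing with the Cauchy–Schwarz inequality for cluster editing on cographs. The encoding of items as cliques and the sum-of-squares test for balance are therefore not ours.

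Both [7] and [14] rely on a separate result saying that an optimal partition splits none of the cliques, and both concern partitions only. In Eq. (2), the first inequality makes such a result unnecessary, and the second accounts for all overlaps. The bound $|M|\ge|V|^2/k$ used there is the elementary $k$-partite case of Turán's theorem.

### 5.2 Overlapping clustering

The proof in [4] rests on the hardness of covering edges by cliques, due to Kou et al. [13] and Orlin [16]. Goetze and Schwebler [11] recently recast Orlin's argument so that it also applies to local covers, with the local bound in the input.

For fixed $p$ and an unlimited supply of labels, the zero-cost case of $(\mathtt b,I,p)$ asks whether a graph is an intersection graph of sets of size at most $p$. Poljak et al. [17] showed that this is **NP**-complete for each $p\ge4$; for $p=3$ see Levin and Tyshkevich [15]. For $p=2$ it is the recognition of line graphs of multigraphs, which takes polynomial time [17]. These recognition results therefore miss the first case of the theorem. Related editing problems with bounded overlap are studied by Fellows et al. [8] and Barth et al. [3].

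The proof of Theorem 1 needs none of these results, and it does not distinguish between values of $p$.

## 6 Conclusions and future work

We derived the hardness theorem of Bonchi et al., for every local bound, from the equality case of a single count of pairs.

The argument uses two features of their model: label sets are non-empty, and $k$ belongs to the input. It concerns exact optimization. In particular, it does not reprove the inapproximability remark that follows Theorem 1 in [4], which comes from the hardness of the zero-cost case when $p=k$. It would be interesting to find an equally short argument that gives an approximation gap for $(\mathtt b,I,2)$.
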